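# POSTERIOR TOP-K SELECTION THROUGH NESTED SETS: A SHORT PROOF OF THE MASS–DEPTH THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee with $K$ places to fill can rank candidates by posterior mean or by posterior probability of being among the best $K$. Anonymous (2026) showed that the gain from the second rule factors into the mass and the depth of the disagreement between the rules, and that this factorization has an almost-sure population limit. We give a shorter proof of that theorem. A single threshold set is nested both with the selected roster and with its population counterpart, and nested sets of nearly equal size are nearly equal. This observation replaces the separate optimization and exchange arguments of the original proof and makes its two no-atom assumptions unnecessary. It also extends the Gaussian application to pairwise independent posteriors without density assumptions. We include short proofs of the two companion theorems, on equivalence and on boundary approximation.

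## 1 INTRODUCTION

Program committees, funding panels, and screening studies must fill $K$ places from $n$ candidates whose qualities $q_1,\dots,q_n$ are uncertain. Given data $D$, one rule takes the candidates with the largest posterior means $m_i$. Another takes those with the largest posterior probabilities $p_i$ of being among the best $K$. The second rule maximizes the expected number of correct choices, so its advantage $\Delta_D$ on that scale is nonnegative.

The central result of Anonymous (2026, Theorems 3 and 4), hereafter *the source paper*, measures this advantage:

$$\frac{\Delta_D}{K}=\frac{\delta_n\bar d_n}{\alpha_n}\;\longrightarrow\;\frac{\delta\bar d}{\alpha}\qquad\text{almost surely.}$$

Here $\alpha_n=K/n$, the *mass* $\delta_n$ is the proportion of candidates chosen by exactly one rule, and the *depth* $\bar d_n$ is the mean distance of their $p_i$ from the selection cutoff. The equality is a one-line calculation. The work lies in the limit, because each $p_i$ depends on the whole pool and selection is discontinuous in the scores.

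Our proof rests on one choice of threshold. Suppose the $p_i$ are within $a_n\to0$ of limiting scores $U_i$, whose population cutoff is $\lambda$. The set

$$S=\{i:p_i>\lambda+a_n\}$$

is nested with the selected roster, since both consist of the largest $p_i$. It is also contained in $\{i:U_i>\lambda\}$. All three sets have size $\alpha n+o(n)$, so they agree on all but $o(n)$ candidates. The mass and the gain are then iid averages up to a vanishing error.

We obtain three results.

**(1) Magnitude.** We prove the full mass–depth theorem from nesting and the strong law of large numbers, under weaker hypotheses (Section 4.2). Appendix A contains the entire proof.

**(2) Posterior models.** A second use of nesting gives the limit for pairwise independent posteriors, with no Gaussian, density, or scale assumption (Section 4.3).

**(3) Companion theorems.** We reprove the other two theorems of the source paper and halve the error term in its boundary approximation (Section 4.4). Neither is needed for (1) or (2).

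## 2 RELATED WORK

### 2.1 Posterior ranking and the mass–depth identity

Lin et al. (2006) derive ranking rules from loss functions. Henderson & Newton (2016) maximize expected overlap using posterior tail probabilities, and Gu & Koenker (2023) compare tail probabilities with posterior means under a capacity constraint. The identity behind mass and depth is the Neyman–Pearson calculation, which Clémençon & Vayatis (2007, Proposition 1) state for classification with a mass constraint. We use that calculation unchanged. Our contribution concerns the passage to the limit.

### 2.2 Stability of selected sets

The only earlier proof of the population theorem that we know is in Appendix A.4 of the source paper. Its equation (12) already uses nesting for the iid scores, and we borrow that observation. The roster based on the $p_i$ is then analyzed twice: by comparing optimal values to obtain the gain, and by comparing exchanged candidates to obtain the mass.

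For related selection problems, Coey & Hung (2022) combine an exchange argument with sample-quantile asymptotics to obtain regret rates. Fraiman & Fraiman (2026, Theorem 5) prove consistency under a capacity constraint by first showing that the empirical cutoff converges. We apply nesting directly to the perturbed scores, and need neither an exchange argument nor convergence of the cutoff.

### 2.3 Coupled samples and exchangeable noise

Coupling a fixed-size sample with an independent-inclusion sample so that one contains the other goes back to Hájek (1960). Corollary 1(b) uses this idea. Rosén (1997) develops the asymptotics of selecting the most extreme of independent variables, and Goldberger & Rudi (2026) allocate samples using the threshold with $K$ expected exceedances. The label swap in our proof of Theorem 2 is a standard device for $K=1$ in random-utility models; see Goeree et al. (2005).

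## 3 PROBLEM SETUP

Let $1\le K<n$. A *top-$K$ set* of $x\in\mathbb R^n$ is a set $A$ of $K$ indices such that $x_i\ge x_j$ whenever $i\in A$ and $j\notin A$. Let $T_K(q)$ be the top-$K$ set of the latent qualities, with ties resolved by iid uniform priorities independent of $q$. Assuming finite posterior means, put

$$m_i=\mathbb E[q_i\mid D],\qquad p_i=\mathbb P(i\in T_K(q)\mid D).$$

Let $A_{\rm mean}$ and $A_p$ be top-$K$ sets of $m$ and $p$, with score ties resolved arbitrarily. The expected overlap of a roster $A$ with $T_K(q)$, and the gain of $A_p$, are

$$R_D(A)=\sum_{i\in A}p_i,\qquad \Delta_D=R_D(A_p)-R_D(A_{\rm mean}).$$

A cutoff $\tau$ is *admissible* if it lies in the closed interval between the $(K+1)$st and $K$th largest $p_i$. For such a cutoff, set

$$\alpha_n=\frac Kn,\qquad \delta_n=\frac{|A_p\triangle A_{\rm mean}|}{n},\qquad \bar d_n=\frac1{n\delta_n}\sum_{i\in A_p\triangle A_{\rm mean}}|p_i-\tau|,$$

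with $\bar d_n=0$ if $\delta_n=0$.

## 4 THEORY: NESTING, MAGNITUDE AND COMPANION RESULTS

### 4.1 Two Facts about Thresholds

Call two sets *nested* if one contains the other. Nested finite sets satisfy $|A\triangle B|=\big||A|-|B|\big|$.

**Lemma 1 (Nesting).** *For every $x\in\mathbb R^n$ and $t\in\mathbb R$, each top-$K$ set of $x$ is nested with $\{i:x_i>t\}$.*

**Lemma 2 (Neyman–Pearson identity).** *Let $\mu$ be a finite measure, $u$ a bounded measurable function, and $A,B$ measurable sets with $\mu(A)=\mu(B)$. If $u\ge\tau$ on $A$ and $u\le\tau$ off $A$, then*

$$\int u\,(\mathbf 1_A-\mathbf 1_B)\,d\mu=\int_{A\triangle B}|u-\tau|\,d\mu .$$

Lemma 1 lets us compare rosters by counting their members. Lemma 2 supplies both the finite and the population factorization.

### 4.2 Finite and Population Magnitude

For a growing pool, let $(M_i,U_i)_{i\ge1}$ be iid with law $H$ on $\mathbb R\times[0,1]$, and take deterministic capacities with $K_n/n\to\alpha\in(0,1)$. In the pool of size $n$, the roster $A_{\rm mean}$ ranks $M_1,\dots,M_n$, and $A_p$ ranks the membership probabilities $p_{i,n}$. The hypotheses are

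$$a_n:=\max_{i\le n}|p_{i,n}-U_i|\longrightarrow0\quad\text{almost surely},\tag{1}$$

$$H(M>b)=H(U>\lambda)=\alpha\quad\text{for some }b,\lambda.\tag{2}$$

Define $B_m=\{M>b\}$, $B_p=\{U>\lambda\}$, and

$$\delta=H(B_p\triangle B_m),\qquad \bar d=\mathbb E_H\big[\,|U-\lambda|\;\big|\;B_p\triangle B_m\big],\qquad g=\frac{\mathbb E_H[U(\mathbf 1_{B_p}-\mathbf 1_{B_m})]}{\alpha},$$

with $\bar d=0$ if $\delta=0$.

**Theorem 1 (Mass–depth theorem).**

(a) Finite identity. *For any joint posterior, admissible $\tau$, and roster $B$ of size $K$,*

$$R_D(A_p)-R_D(B)=\sum_{i\in A_p\triangle B}|p_i-\tau|.$$

*Consequently $\Delta_D/K=\delta_n\bar d_n/\alpha_n$.*

(b) Gain and mass. *If (1) and (2) hold, then almost surely*

$$\frac{\Delta_D}{K_n}\longrightarrow g=\frac{\mathbb E_H[|U-\lambda|\mathbf 1_{B_p\triangle B_m}]}{\alpha}=\frac{\delta\bar d}{\alpha},\qquad \delta_n\longrightarrow\delta .$$

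*Moreover, $0\le g\le1$, and $g=0$ if and only if $\delta=0$.*

(c) Depth. *Under the same hypotheses, almost surely and for all choices of admissible cutoffs, $\bar d_n\to\bar d$ if $\delta>0$, and $\delta_n\bar d_n\to0$ if $\delta=0$.*

Part (a) is Theorem 3 of the source paper. Parts (b) and (c) contain every conclusion of its Theorem 4, which additionally assumes $H(M=b)=H(U=\lambda)=0$. The two proofs compare as follows.

| Step | Source paper | Appendix A |
|---|---|---|
| Locating $A_p$ | Compares exchanged pairs, splits into cases, and bounds a two-sided band around $\lambda$ | Uses one set nested with both $A_p$ and $\{i:U_i>\lambda\}$ |
| Limit of the gain | Introduces a third roster $\mathrm{TopK}(U)$, finds its value, and compares two maximization problems | Follows from the same estimate as the mass |
| Atom at $\lambda$ | Excluded, so that the band has vanishing mass | Allowed, since the approximation is one-sided |

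### 4.3 Posterior Models without Density Assumptions

The proof tolerates $o(n)$ badly approximated scores. This makes its hypothesis easy to verify in posterior models.

**Corollary 1 (Average approximation).** *Put $\bar a_n=n^{-1}\sum_{i\le n}|p_{i,n}-U_i|$.*

(a) *Theorem 1 remains true with (1) replaced by $\bar a_n\to0$ almost surely.*

(b) *Let $\Pi_1,\Pi_2,\dots$ be iid random distributions on $\mathbb R$ with finite means $M_i$. Suppose that, given the data, the qualities in each pool are pairwise independent with marginals $\Pi_i$. Let $t$ be a constant for which $U_i=\Pi_i((t,\infty))$ has mean $\alpha$. Then*

$$\bar a_n\le\frac1{2\sqrt n}+\Big|\frac1n\sum_{i\le n}U_i-\alpha_n\Big|\longrightarrow0\quad\text{almost surely}.$$

*Hence the conclusions of Theorem 1(b)–(c) hold whenever (2) does.*

For $\Pi_i=N(M_i,\sigma_i^2)$ with $\sigma_i>0$, a suitable $t$ exists by continuity. The source paper reaches the limit in this case through Hoeffding's inequality, convergence of quality thresholds, and a uniform local density bound, with the scales confined to a compact subinterval of $(0,\infty)$. Appendix B.1 uses Lemma 1 and one variance calculation.

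### 4.4 Equivalence and Boundary Approximation

The remaining two theorems concern a fixed pool. All probabilities are conditional on $D$.

**Theorem 2 (Exchangeable residuals).** *Suppose $\varepsilon=q-m$ is exchangeable. Then $m_i\ge m_j$ implies $p_i\ge p_j$. In particular, equal means give equal probabilities, every top-$K$ set of $m$ maximizes $R_D$, and $\Delta_D=0$.*

*Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. If $P\varepsilon$ also has full support in $\mathbf 1^\perp$, then $m_i>m_j$ implies $p_i>p_j$, and $A_p=A_{\rm mean}$ under a shared tie rule.*

This is Theorem 1 of the source paper. Appendix B.2 proves it by writing $p_i-p_j$ as the probability of a single event.

**Theorem 3 (Boundary approximation).** *Let the $q_i$ be independent, with continuous densities $f_i$ and tails $\bar F_i(t)=\mathbb P(q_i>t)$, and let $t_n$ solve $\sum_j\bar F_j(t_n)=K$. Suppose $n^{-1}\sum_jf_j\ge c>0$ and $f_i\le L_i$ on $[t_n-r,t_n+r]$, where $r>0$. Write $\beta=2n^2c^2/(n-1)$, and let $T_{-i}$ be the $K$th largest of $(q_j)_{j\ne i}$. Then*

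$$\mathbb P(|T_{-i}-t_n|>h)\le2e^{-\beta h^2}\qquad(0<h\le r),$$

$$|p_i-\bar F_i(t_n)|\le\min\Big\{1,\ \frac{L_i}{2}\sqrt{\frac\pi\beta}+e^{-\beta r^2}\Big\}.$$

Theorem 2 of the source paper has the same first bound and twice our error term in the second. Appendix B.3 estimates one side and obtains the other by reflection.

## 5 LIMITATIONS

The original proofs are already elementary, and our simplification consists of removing steps and hypotheses from them. We claim no simplification of the finite identity. Theorem 1 gives no convergence rate, and (2) still excludes a capacity that falls strictly inside an atom, where tie-breaking can affect the limit. Corollary 1(b) establishes average approximation, which suffices for the limit but is weaker than the uniform approximation proved in the source paper's Gaussian model.

## 6 CONCLUSION

Raising the population cutoff by the approximation error produces a set nested with both the posterior Top-K roster and its population counterpart. Counting that set shows that the two agree on all but $o(n)$ candidates. The limits of mass, gain, and depth follow from this one estimate.

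## A PROOF OF THE MASS–DEPTH THEOREM

*Proof of Lemma 1.* Otherwise some selected $i$ and some omitted $j$ would satisfy $x_i\le t<x_j$. □

*Proof of Lemma 2.* Integrate $(u-\tau)(\mathbf 1_A-\mathbf 1_B)=|u-\tau|\mathbf 1_{A\triangle B}$ and use $\mu(A)=\mu(B)$. □

*Proof of Theorem 1.* Part (a) is Lemma 2 for counting measure, with $u=p$ and $A=A_p$. For (b) and (c), put

$$w_{i,n}=\mathbf 1\{i\in A_p\}-\mathbf 1\{i\in A_{\rm mean}\},\qquad W_i=\mathbf 1\{U_i>\lambda\}-\mathbf 1\{M_i>b\}.$$

We apply the strong law to only countably many bounded iid sequences, so all limits below hold on one event of probability one.

**Nested sets.** For rational $\eta\ge0$, define

$$S=\{i\le n:p_{i,n}>\lambda+a_n\},\qquad C_\eta=\{i\le n:U_i>\lambda+\eta\},\qquad C_{\rm mean}=\{i\le n:M_i>b\}.$$

For each $\eta>0$, eventually $2a_n\le\eta$, and then

$$C_\eta\subseteq S\subseteq C_0.\tag{3}$$

The strong law gives $|C_\eta|/n\to H(U>\lambda+\eta)$. This probability equals $\alpha$ at $\eta=0$ and increases to $\alpha$ as $\eta\downarrow0$, so $|S|/n\to\alpha$.

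Thus $A_p$, $S$, $C_0$, $A_{\rm mean}$, and $C_{\rm mean}$ all have size $\alpha n+o(n)$. The pairs $(A_p,S)$ and $(A_{\rm mean},C_{\rm mean})$ are nested by Lemma 1, and $(S,C_0)$ is nested by (3). Hence

$$\sum_{i\le n}|w_{i,n}-W_i|\le|A_p\triangle S|+|S\triangle C_0|+|A_{\rm mean}\triangle C_{\rm mean}|=o(n).\tag{4}$$

**Gain and mass.** Since $|p_{i,n}w_{i,n}-U_iW_i|\le|p_{i,n}-U_i|+|w_{i,n}-W_i|$, it follows from (1), (4), and the strong law that

$$\frac{\Delta_D}{n}=\frac1n\sum_{i\le n}p_{i,n}w_{i,n}\longrightarrow\mathbb E[U_1W_1]=\alpha g,\qquad \delta_n=\frac1n\sum_{i\le n}|w_{i,n}|\longrightarrow\mathbb E|W_1|=\delta .$$

In particular, $\Delta_D/K_n\to g$. Lemma 2 for $H$ gives

$$\alpha g=\mathbb E_H[|U-\lambda|\mathbf 1_{B_p\triangle B_m}]=\delta\bar d.$$

This vanishes if $\delta=0$. It is positive if $\delta>0$, because $U>\lambda$ on $B_p\setminus B_m$, which has mass $\delta/2$ by (2). Also $\alpha g\le\mathbb E_H[U\mathbf 1_{B_p}]\le\alpha$. This proves (b).

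**Depth.** By (a), for any admissible cutoffs, $\delta_n\bar d_n=\Delta_D/n\to\delta\bar d$. This is (c) when $\delta=0$. When $\delta>0$, divide by $\delta_n\to\delta$. □

## B PROOFS OF THE FURTHER RESULTS

### B.1 Average approximation

*Proof of Corollary 1.* (a) In Appendix A, replace $a_n$ by $\sqrt{\bar a_n}$, and let

$$I_n=\{i\le n:|p_{i,n}-U_i|\le\sqrt{\bar a_n}\}.$$

By Markov's inequality, $I_n$ omits at most $n\sqrt{\bar a_n}=o(n)$ indices. Intersect every set in the nested-sets step with $I_n$. Then (3) holds, nested pairs stay nested, and all cardinalities change by $o(n)$. Hence (4) still holds. The remaining steps use (1) only through $\bar a_n\to0$.

(b) Let $Q=\{i\le n:q_i>t\}$, so that $U_i=\mathbb P(i\in Q\mid D)$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\begin{aligned}\sum_{i\le n}|p_{i,n}-U_i|&\le\mathbb E\big[\,|T_{K_n}(q)\triangle Q|\;\big|\;D\big]=\mathbb E\Big[\,\big||Q|-K_n\big|\;\Big|\;D\Big]\\&\le\sqrt{\operatorname{Var}(|Q|\mid D)}+\Big|\sum_{i\le n}U_i-K_n\Big|.\end{aligned}$$

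Pairwise independence gives $\operatorname{Var}(|Q|\mid D)=\sum_iU_i(1-U_i)\le n/4$. Divide by $n$ and apply the strong law. □

### B.2 Exchangeable residuals

*Proof of Theorem 2.* Fix $i\ne j$ with $d=m_i-m_j\ge0$. Form $q'$ from $q$ by swapping these two means while keeping the residuals and priorities, so that $q'_i=q_i-d$ and $q'_j=q_j+d$. Exchangeability gives $p_j=\mathbb P(i\in T_K(q'))$. Every candidate who outranks $i$ in $q$ also does so in $q'$. Therefore

$$p_i-p_j=\mathbb P\big(i\in T_K(q)\setminus T_K(q')\big)\ge0.\tag{5}$$

In particular, every top-$K$ set of $m$ is a top-$K$ set of $p$ and so maximizes $R_D$.

**Strictness.** For $d>0$, let $O$ be the set of vectors $x$ with distinct coordinates such that $x_i$ is the $K$th largest and $0<x_i-x_j<2d$. If $q\in O$, then $j$ overtakes $i$ in $q'$, and the event in (5) occurs. The set $O$ is open, invariant under common shifts, and nonempty because $K<n$. Thus $q\in O$ exactly when $P\varepsilon$ lies in the nonempty relatively open set $(O-m)\cap\mathbf 1^\perp$. Under full support this has positive probability, so $p_i>p_j$. The vectors $m$ and $p$ then have the same order and the same ties, and a shared tie rule selects the same roster. □

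### B.3 Boundary approximation

We use Hoeffding's (1963) inequality: a sum $N$ of $\ell$ independent Bernoulli variables satisfies $\mathbb P(N-\mathbb EN\ge x)\le e^{-2x^2/\ell}$ for $x\ge0$.

*Proof of Theorem 3.* **One side.** For $0<h\le r$, the number of $j\ne i$ with $q_j>t_n+h$ has mean at most $\sum_j\bar F_j(t_n+h)\le K-nch$. If $T_{-i}>t_n+h$, this number is at least $K$. Hence

$$\mathbb P(T_{-i}>t_n+h)\le e^{-\beta h^2}.\tag{6}$$

Ties have probability zero, so $p_i=\mathbb P(q_i>T_{-i})$. Since $q_i$ and $T_{-i}$ are independent,

$$\begin{aligned}\bar F_i(t_n)-p_i&\le\mathbb P(t_n<q_i<T_{-i})=\int_0^\infty f_i(t_n+h)\,\mathbb P(T_{-i}>t_n+h)\,dh\\&\le L_i\int_0^re^{-\beta h^2}\,dh+e^{-\beta r^2}\le\frac{L_i}2\sqrt{\frac\pi\beta}+e^{-\beta r^2}.\end{aligned}\tag{7}$$

**Reflection.** Replacing $(q,K,t_n)$ by $(-q,n-K,-t_n)$ preserves the hypotheses and the constants $c,r,L_i$. It sends $T_{-i}$ to $-T_{-i}$, $p_i$ to $1-p_i$, and $\bar F_i(t_n)$ to $1-\bar F_i(t_n)$. Thus the bound in (6) also holds for $\mathbb P(T_{-i}<t_n-h)$, and the bound in (7) also holds for $p_i-\bar F_i(t_n)$. Together with $|p_i-\bar F_i(t_n)|\le1$, these give both assertions. □
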